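# Lower-Regular Patterns and Nuclear Norm Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee [1] asked whether nuclear norm minimization completes bounded low-rank matrices from every deterministic pattern that admits stable recovery. He expected that an extra constraint on the size of the entries would be necessary. We prove that it is not. On every pattern, dense or sparse, the unmodified estimator has mean squared error at most $4rL^2\lambda$, where $r$ bounds the rank, $L$ bounds the entries, and $\lambda$ is a spectral quantity that tends to zero on stable patterns. We also show that stable recovery is equivalent to one-sided regularity of the pattern. This condition is strictly weaker than the graphon criterion stated in [1], whose necessity we disprove. Finally, we answer the other three questions listed in [1], on exactly revealed entries, non-asymptotic bounds, and faster algorithms.

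## I. Introduction

Low-rank matrix completion is used in recommendation, crowdsourcing, and the analysis of panel data. Most guarantees assume that entries are revealed at random [2]. In applications, the pattern of revealed entries is often fixed and may depend on the matrix.

Chatterjee [1] developed a theory with no randomness. His estimator minimizes the nuclear norm among the matrices that fit the data *and* have entries in $[-L,L]$. He left four questions open.

- **Q1.** How does the theory change if the revealed entries are exact, so that stability is not required?
- **Q2.** What are its non-asymptotic statements, which are needed for sparse patterns?
- **Q3.** Is the constraint on the entries necessary?
- **Q4.** Does a faster algorithm, such as singular value thresholding, have the same guarantee?

The difficulty in Q3 is that a matrix of small nuclear norm can hide a large error in a few rows. We show that a minimizer cannot do this: its factors obey a fourth-moment bound on every pattern.

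**This paper contributes:** *1)* an error bound for unmodified nuclear norm minimization on every pattern, sharp in $\lambda$, which answers Q3; *2)* a corrected characterization of stable recovery; *3)* the minimax error from exact entries on every finite pattern, up to a factor depending only on the rank, which together with the first two items answers Q1 and Q2; *4)* a sparse pattern that determines every bounded low-rank matrix approximately but defeats both nuclear norm estimators; *5)* two fast estimators, which answer Q4.

Section II reviews earlier work. Section III develops the theory, and Section IV constructs patterns that separate its conditions. Section V gives the fast estimators. Sections VI and VII discuss the results and what remains open.

## II. Related Work

The closest work is [1]; we follow its arXiv text. Its Theorem 2 states that a convergent sequence of patterns admits stable recovery if and only if the limit graphon is nonzero almost everywhere. The "if" direction holds, and Proposition 9 is a counterexample to the converse. We therefore use none of the theorems of [1] in our proofs.

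Heiman, Schechtman and Shraibman [3] bound the error of *max-norm* minimization on expanders by applying a mixing inequality to the squared error. We use the same step. Lee and Shraibman [4] and Foucart et al. [5] allow general patterns, with a weighted error. Deterministic guarantees for the nuclear norm itself [6]–[8] give exact recovery under incoherence and further hypotheses on the singular vectors or the pattern. Our guarantee is approximate and has no such hypotheses.

Our regularity condition is a form of the one-sided density condition in the Blow-up Lemma [9]. Proposition 3 adapts the spectral regularity lemma [10], and is a finite analogue of the virtual continuity of trace-class kernels [11]. Proposition 9 is a quantitative instance of the classical fact that a planar set of positive measure need not contain a product set of positive measure, even up to null sets [12].

Alon et al. [15] used the Yao–Yao partition [13], [14] to find sign-homogeneous rectangles. We combine their argument with a Harder–Narasimhan-type filtration to exclude zeros. The algorithms in Section V are assembled from known methods [19]–[22]; their guarantee on all stable patterns is new.

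## III. Lower-Regular Patterns: Theory

We first characterize stable recovery and extend it beyond bounded rank. We then analyze the nuclear norm, and finish with exactly revealed entries.

Matrices are real and $m\times n$. A *pattern* is a set $\Omega\subseteq[m]\times[n]$, with indicator matrix $P$. The all-ones matrix is $J$, and $\circ$ is the entrywise product. The *area* of a rectangle $S\times T$ is $|S||T|/mn$. The symbols $\mathbb E_i$ and $\mathbb E_j$ denote averages over rows and columns.

All matrix norms other than $\|F\|_\infty=\max|F_{ij}|$ and $\gamma$ below are normalized. Put $\langle F,G\rangle=\mathbb E_{i,j}F_{ij}G_{ij}$ and $\|F\|^2=\langle F,F\rangle$, and use the same convention for functions of $i$ or of $j$. Write
$$F=\sum_a\sigma_au_av_a^\top,\qquad \sigma_1\ge\sigma_2\ge\dots>0,$$
with $(u_a)$ and $(v_a)$ orthonormal in this sense. The norms $\|F\|_*=\sum_a\sigma_a$ and $\|F\|_{\rm op}=\sigma_1$ are dual to each other.

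A *factorization* of $F$ is a family of Euclidean vectors with $F_{ij}=x_i\cdot y_j$. Every factorization satisfies
$$\|F\|_*\le\big(\mathbb E_i|x_i|^2\;\mathbb E_j|y_j|^2\big)^{1/2}.\tag{1}$$
The *balanced* factorization is $x_i=(\sqrt{\sigma_a}\,u_a(i))_a$, $y_j=(\sqrt{\sigma_a}\,v_a(j))_a$. It has $\mathbb E_i|x_i|^2=\mathbb E_j|y_j|^2=\|F\|_*$.

The *max-norm* $\gamma(F)$ is the minimum of $\max_i|x_i|\max_j|y_j|$ over factorizations. It satisfies
$$\max(\|F\|_\infty,\|F\|_*)\le\gamma(F)\le\sqrt{\operatorname{rank}F}\;\|F\|_\infty,\tag{2}$$
where the last inequality is a standard consequence of John's theorem [18].

### A. Regularity and Stable Recovery

**Definition 1** ([1]). A sequence of patterns $\Omega_k$ admits *stable recovery* if, for all $\varepsilon,r,L>0$, there is $\delta>0$ with the following property. Whenever $A_k,B_k$ have rank at most $r$ and entries in $[-L,L]$,
$$\limsup_k\|P_k\circ(A_k-B_k)\|\le\delta\quad\Longrightarrow\quad\limsup_k\|A_k-B_k\|\le\varepsilon.$$

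**Definition 2.** For $0<\alpha\le1$, let $\mu_\Omega(\alpha)$ be the minimum of $|\Omega\cap(S\times T)|/mn$ over rectangles of area at least $\alpha$. A sequence is *lower-regular* if $\liminf_k\mu_{\Omega_k}(\alpha)>0$ for every $\alpha$.

The next statement connects the two definitions. For $0<\eta\le1$ and an integer $r\ge1$, set $\alpha_r=(\eta/11)^{8r}$.

**Proposition 1.** *Let $\gamma(F)\le1$ and $\|F\|\ge\eta$. Suppose that $F=F_1+F_2+F_3$, where*
$$\operatorname{rank}F_1\le r,\qquad\|F_1\|_*\le1,\qquad\|F_2\|_*\le\frac{\eta^3}{512},\qquad\|F_3\|\le\frac{\eta^2}{16}.$$
*Then, for every pattern,*
$$\|P\circ F\|\ge\frac\eta8\sqrt{\mu_\Omega(\alpha_r)}-\|F_3\|.$$

*Proof.* Since $\|F\|_\infty\le1$, at least a fraction $3\eta^2/4$ of the entries have $|F_{ij}|\ge\eta/2$. At most a fraction $\eta^2/4$ have $|(F_3)_{ij}|>\eta/8$.

Let $(x_i,y_j)$ and $(x'_i,y'_j)$ be the balanced factorizations of $F_1$ and $F_2$, and put $\tau=16/\eta^2$. Discard the rows with $|x_i|^2>\tau$ or $|x'_i|^2>\tau\|F_2\|_*$, and likewise the columns. By Markov's inequality, this discards at most a fraction $4/\tau=\eta^2/4$ of the entries.

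Every surviving entry has $|F_2|\le\eta/32$. Call a surviving entry *large* if $|F_1|\ge11\eta/32$ there. At least a fraction $\eta^2/4$ of all entries are large.

Partition the ball of radius $\sqrt\tau$ in $\mathbb R^r$ into cells of diameter at most $\eta/(16\sqrt\tau)$. By the volume bound, $(1+64\tau/\eta)^r\le(11/\eta)^{3r}$ cells suffice. Group the surviving rows and columns by the cells containing $x_i$ and $y_j$. On each resulting rectangle, $F_1$ varies by at most $\eta/8$.

Some rectangle contains a large entry and has area at least $(\eta^2/4)(\eta/11)^{6r}\ge\alpha_r$. Throughout it,
$$|F_1+F_2|\ge\frac{11\eta}{32}-\frac\eta8-\frac\eta{32}\ge\frac\eta8.$$
Hence $\|P\circ(F_1+F_2)\|\ge(\eta/8)\sqrt{\mu_\Omega(\alpha_r)}$, and the triangle inequality finishes the proof. ∎

**Proposition 2.** *If $\operatorname{rank}F\le r$, $\gamma(F)\le1$ and $\|F\|\ge\eta$, then*
$$\|P\circ F\|^2\ge\frac{\eta^2}{64}\,\mu_\Omega(\alpha_r).\tag{3}$$
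*For each $\alpha$, some rank-one $0/1$ matrix has $\|F\|^2\ge\alpha$ and $\|P\circ F\|^2=\mu_\Omega(\alpha)$. Consequently, a sequence admits stable recovery if and only if it is lower-regular.*

*Proof.* For (3), take $F_1=F$ in Proposition 1. For the second claim, take the indicator of a minimizing rectangle.

If the sequence is lower-regular, apply (3), with rank $2r$, to $(A_k-B_k)/(2L\sqrt{2r})$. This matrix has max-norm at most one by (2), so stability follows.

Otherwise, $\mu_{\Omega_k}(\alpha)\to0$ along a subsequence for some $\alpha$. Let $A_k$ be the rectangle indicators along that subsequence and zero elsewhere, and let $B_k=0$. These matrices violate Definition 1. ∎

### B. Matrices of Unbounded Rank

A nuclear norm minimizer need not have low rank, so (3) does not apply to its error. Truncating at a single rank does not help, because $\mu_\Omega(\alpha_r)$ may decay much faster than the truncation error. We instead look for a long stretch of singular values with small sum.

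**Proposition 3.** *For every $\eta\in(0,1]$ and every function $g:(0,1]\to(0,1]$, there are $\kappa>0$ and a finite set $\mathcal A\subset(0,1]$ with the following property. If $\mu_\Omega\ge g$ on $\mathcal A$, then*
$$\gamma(F)\le1\ \text{ and }\ \|F\|\ge\eta\quad\Longrightarrow\quad\|P\circ F\|\ge\kappa.$$
*In particular, on a lower-regular sequence, $\gamma(F_k)=O(1)$ and $\|P_k\circ F_k\|\to0$ imply $\|F_k\|\to0$.*

*Proof.* Let $q=\lceil512/\eta^3\rceil$ and $r_0=1$. For $0\le s<q$, define
$$g_s=g(\alpha_{r_s}),\qquad r_{s+1}=r_s+\left\lceil\frac{256}{\eta^4g_s}\right\rceil.$$
Take $\mathcal A=\{\alpha_{r_s}:s<q\}$ and $\kappa=(\eta/16)\min_s\sqrt{g_s}$.

The singular values of $F$ sum to at most one. Thus, for some $s<q$, those with index in $(r_s,r_{s+1}]$ sum to at most $\eta^3/512$. Cut the singular value decomposition at $r_s$ and $r_{s+1}$ to obtain $F_1,F_2,F_3$. Since $\sigma_a\le1/a$,
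$$\|F_3\|^2\le\frac1{r_{s+1}}\le\frac{\eta^4g_s}{256}.$$
Proposition 1 now gives $\|P\circ F\|\ge(\eta/8-\eta^2/16)\sqrt{g_s}\ge\kappa$.

For the last claim, take $g=\frac12\liminf_k\mu_{\Omega_k}$. Since $\mathcal A$ is finite, the hypothesis holds for all large $k$. ∎

### C. The Nuclear Norm Without an Entry Bound

From now on, $\widehat A$ denotes any solution of the unmodified program of Candès and Recht [2]:
$$\text{minimize }\|B\|_*\quad\text{subject to}\quad P\circ B=P\circ A.\tag{4}$$

**Proposition 4.** *For every pattern and every $A$, the balanced factorization of $\widehat A$ satisfies*
$$\mathbb E_i|x_i|^4\le\gamma(A)^2,\qquad\mathbb E_j|y_j|^4\le\gamma(A)^2.$$

*Proof.* The value of (4) is the distance from $A$ to the subspace of matrices vanishing on $\Omega$. By duality, some $\Lambda$ supported on $\Omega$ has $\|\Lambda\|_{\rm op}\le1$ and $\langle\Lambda,\widehat A\rangle=\|\widehat A\|_*$.

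Write $\widehat A=\sum_a\sigma_au_av_a^\top$. Each $\langle\Lambda,u_av_a^\top\rangle$ is at most one, so each equals one. The function $i\mapsto\mathbb E_j\Lambda_{ij}v_a(j)$ has norm at most one and inner product one with $u_a$. It therefore equals $u_a$, which gives
$$x_i=\mathbb E_j\Lambda_{ij}y_j.\tag{5}$$

Put $p_i=|x_i|^2$. Because $\Lambda$ is supported where $\widehat A$ and $A$ agree,
$$p_i=\mathbb E_j\Lambda_{ij}\widehat A_{ij}=\mathbb E_j\Lambda_{ij}A_{ij}.$$
Multiply by $p_i$ and average over $i$:
$$\mathbb E_ip_i^2=\langle\Lambda,\operatorname{diag}(p)A\rangle\le\|\operatorname{diag}(p)A\|_*\le\gamma(A)\big(\mathbb E_ip_i^2\big)^{1/2}.$$
The last step applies (1) to an optimal max-norm factorization of $A$ with its $i$th row vector multiplied by $p_i$. This proves the first bound, and transposition gives the second. ∎

**Definition 3.** The *defect* of a pattern is
$$\lambda(\Omega)=\min\{\|J-\Theta\|_{\rm op}:\ \Theta\text{ is supported on }\Omega\}.$$

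The defect is the value of a semidefinite program. It controls both (4) and the best possible estimator.

**Proposition 5.** *For every pattern and every $A$,*
$$\|\widehat A-A\|^2\le4\gamma(A)^2\lambda(\Omega)\le4\operatorname{rank}(A)\,\|A\|_\infty^2\,\lambda(\Omega).\tag{6}$$
*Conversely, some $F$ vanishing on $\Omega$ has $\gamma(F)\le1$ and $\|F\|\ge\lambda(\Omega)$. Hence every estimator, randomized or not, has expected squared error at least $\lambda(\Omega)^2$ on some matrix of max-norm at most one.*

*Proof.* Write $A_{ij}=a_i\cdot b_j$ with $|a_i|^2,|b_j|^2\le\gamma(A)$. The error $\Delta=\widehat A-A$ has the factorization $\xi_i=(x_i,a_i)$, $\zeta_j=(y_j,-b_j)$. By Proposition 4 and Minkowski's inequality,
$$\mathbb E_i|\xi_i|^4\le4\gamma(A)^2,\qquad\mathbb E_j|\zeta_j|^4\le4\gamma(A)^2.$$
The vectors $\xi_i\otimes\xi_i$ and $\zeta_j\otimes\zeta_j$ factor $\Delta\circ\Delta$, so (1) gives $\|\Delta\circ\Delta\|_*\le4\gamma(A)^2$. Since $\Delta$ vanishes on $\Omega$, every $\Theta$ supported there satisfies
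$$\|\Delta\|^2=\langle J-\Theta,\Delta\circ\Delta\rangle\le4\gamma(A)^2\|J-\Theta\|_{\rm op}.$$
Together with (2), this proves (6).

For the converse, duality gives $G$ vanishing on $\Omega$ with $\|G\|_*\le1$ and $\langle J,G\rangle=\lambda(\Omega)$. Let $(x'_i,y'_j)$ be its balanced factorization, and set $F_{ij}=G_{ij}/(|x'_i||y'_j|)$, with $0/0=0$. Then $\gamma(F)\le1$, and Cauchy–Schwarz gives
$$\lambda(\Omega)=\mathbb E_{i,j}F_{ij}|x'_i||y'_j|\le\|F\|.$$
The matrices $F$ and $-F$ produce the same data, which proves the lower bound. ∎

For example, if $P$ is the biadjacency matrix of a $d$-regular bipartite Ramanujan graph, the choice $\Theta=nP/d$ gives $\lambda\le2/\sqrt d$. The error of (4) is then at most $8rL^2/\sqrt d$, simultaneously for all matrices of rank $r$ with entries in $[-L,L]$. This is the guarantee proved for the max-norm in [3], up to the constant.

We can now answer Q3.

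**Proposition 6.**

*(a) If $\Omega_k$ admits stable recovery, then $\lambda(\Omega_k)\to0$. Thus $\|\widehat A_k-A_k\|\to0$ whenever the ranks and entries of the $A_k$ are bounded.*

*(b) For any sequence of patterns, (4) is uniformly consistent on $\{\gamma(A)\le1\}$ if and only if some estimator is. Both hold exactly when $\lambda(\Omega_k)\to0$.*

*Proof.* In (a), the sequence is lower-regular by Proposition 2. Apply Proposition 3 to the matrices $F$ supplied by Proposition 5, and then use (6). Part (b) follows from the two bounds of Proposition 5. ∎

### D. Holes and Exactly Revealed Entries

A *hole* is a rectangle disjoint from $\Omega$. Let $h(\Omega)$ be the largest area of a hole. We show that holes are the only obstruction to completion from exact entries.

We use the Yao–Yao theorem [13], [14]. For every absolutely continuous probability measure on $\mathbb R^d$, there are a point $c$ and $2^d$ convex regions of measure $2^{-d}$ such that every closed half-space containing $c$ contains one of the regions.

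We need its finite form. *For a finite multiset in $\mathbb R^d$, there are a point $c$ and $2^d$ subsets, each containing at least a fraction $2^{-d}$ of the points, such that every affine function $f$ satisfies $f\ge f(c)$ on one of the subsets.*

To deduce it, spread each point uniformly over a ball of radius $\epsilon$, and assign the point to every region that meets its ball. The center lies in the convex hull of the balls. Along some sequence $\epsilon\to0$, the centers therefore converge and the assigned subsets are constant. For a given $f$, one region index works infinitely often, and the inequality passes to the limit. The case $d=0$ is trivial.

**Proposition 7.** *If $F$ has rank at most $r$ and vanishes on $\Omega$, then the fraction of its entries that are nonzero is at most $r4^{r-1}h(\Omega)$.*

*Proof.* Factor $F$ in $\mathbb R^r$. For a subspace $V$, let $w(V)$ be the fraction of columns with $y_j\in V$. Start from $V_0=\{0\}$. Until $\mathbb R^r$ is reached, choose $V_\ell\supsetneq V_{\ell-1}$ to maximize
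$$\theta_\ell=\frac{w(V_\ell)-w(V_{\ell-1})}{d_\ell},\qquad d_\ell=\dim V_\ell-\dim V_{\ell-1}.$$

A row has *level* $\ell$ if $x_i$ is orthogonal to $V_{\ell-1}$ but not to $V_\ell$. Let $\rho_\ell$ be the fraction of rows of level $\ell$. In such a row, the fraction of nonzero entries is at most $1-w(V_{\ell-1})$. This is at most $r\theta_\ell$, because $\mathbb R^r$ was a candidate for $V_\ell$. The overall fraction of nonzero entries is therefore at most
$$r\sum_\ell\rho_\ell\theta_\ell.\tag{7}$$

Fix $\ell$ with $\rho_\ell\theta_\ell>0$, and let $U=V_\ell\cap V_{\ell-1}^\perp$. Project the vectors of the level-$\ell$ rows onto $U$. They remain nonzero, and their products with vectors of $V_\ell$ do not change. Rescale them by nonzero scalars so that they lie in one affine hyperplane of $U$ avoiding the origin. Apply the finite Yao–Yao statement in this hyperplane, of dimension $d_\ell-1$. Its center $c$ is a nonzero vector of $U$.

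The subspace $V_\ell\cap c^\perp$ contains $V_{\ell-1}$ and has codimension one in $V_\ell$. Maximality of $\theta_\ell$ gives
$$w(V_\ell\cap c^\perp)\le w(V_{\ell-1})+(d_\ell-1)\theta_\ell=w(V_\ell)-\theta_\ell.$$
Thus at least a fraction $\theta_\ell$ of the columns have $y_j\in V_\ell$ and $c\cdot y_j\ne0$.

For each such column, the function $x\mapsto\operatorname{sign}(c\cdot y_j)\,x\cdot y_j$ is strictly positive on one of the $2^{d_\ell-1}$ subsets. One subset serves at least a fraction $2^{1-d_\ell}$ of these columns. We obtain a rectangle of area at least $4^{1-d_\ell}\rho_\ell\theta_\ell$ on which $F$ has no zero.

This rectangle is a hole. Hence (7) is at most $r\,h(\Omega)\sum_\ell4^{d_\ell-1}\le r4^{r-1}h(\Omega)$. ∎

Let $\mathcal R_r(\Omega)$ be the minimax expected squared error, from exact entries, over matrices of rank at most $r$ with entries in $[-1,1]$.

**Proposition 8.** *For every pattern and every $r\ge1$,*
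$$h(\Omega)\le\mathcal R_r(\Omega)\le2r\,16^r\,h(\Omega).$$
*The factor on the right cannot be replaced by $e^{o(r)}$.*

*Proof.* The indicator of a hole and its negative produce the same data, which gives the lower bound. For the upper bound, output any matrix in the class that fits the data. Its error has rank at most $2r$ and entries in $[-2,2]$, so Proposition 7 applies.

For the last claim, let $D$ be the largest multiple of four below $r$. Index rows and columns by subsets of $[D]$, and reveal $(x,y)$ when $|x\cap y|=D/4$. Frankl and Rödl [16] proved that two families with no cross-intersection of size $D/4$ have sizes whose product is at most $(4-c)^D$, for an absolute $c>0$. So $h(\Omega)\le(1-c/4)^D$.

The matrix $(|x\cap y|-D/4)/D$ has rank at most $D+1$, has entries in $[-1,1]$, and vanishes on $\Omega$. Its mean square is $3/(16D)$, so $\mathcal R_r(\Omega)\ge3/(16D)$. ∎

## IV. Construction of Separating Patterns

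### A. A Stable Sequence Whose Limit Mostly Vanishes

**Proposition 9.** *For every integer $c\ge1$, some sequence admits stable recovery and converges in cut distance to a graphon that vanishes on a set of measure at least $1-2^{-c}$.*

*Proof.* Let $q_\ell=2^{\ell+c}$. Index the rows and columns of $\Omega_k$ by $[q_1]\times\dots\times[q_k]$, in lexicographic order. Reveal $(x,y)$ if $x_\ell=y_\ell$ for some $\ell\le k$.

Expand the points of $[0,1]$ in the mixed radix $(q_\ell)$, and let $W(x,y)$ indicate that some digit agrees. The step function of $P_k$ is within $\sum_{\ell>k}1/q_\ell$ of $W$ in $L^1$, so it converges to $W$ in cut distance. Also, $W$ is nonzero on a set of measure at most $\sum_\ell1/q_\ell=2^{-c}$.

Let $S\times T$ have area $\beta\ge\alpha$, and define
$$f_\ell=\mathbb E[\mathbf 1_S\mid x_\ell]-\mathbb E\mathbf 1_S,\qquad g_\ell=\mathbb E[\mathbf 1_T\mid x_\ell]-\mathbb E\mathbf 1_T.$$
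The pairs in $S\times T$ that agree in coordinate $\ell$ form a fraction $(\beta+\langle f_\ell,g_\ell\rangle)/q_\ell$ of all pairs.

The coordinates are independent, so Bessel's inequality and Cauchy–Schwarz give $\sum_\ell|\langle f_\ell,g_\ell\rangle|\le\sqrt\beta$. Put $\ell_0=\lceil2/\sqrt\alpha\rceil$. If $k\ge\ell_0$, some $\ell\le\ell_0$ has $|\langle f_\ell,g_\ell\rangle|\le\beta/2$. Hence $\mu_{\Omega_k}(\alpha)\ge\alpha/(2q_{\ell_0})$, and Proposition 2 gives stable recovery. ∎

### B. Sharpness of the Error Bound

**Proposition 10.** *Reveal every entry of an $n\times n$ matrix outside $S\times S$, where $|S|=an$ and $0<a\le1/2$. Then $\lambda(\Omega)=a$. For some rank-two $A$ with entries in $[0,1]$, the unique solution of (4) has squared error $a(1-a)$.*

*Proof.* Taking $\Theta=P$ gives $\lambda\le a$. The matrix $\mathbf 1_{S\times S}/a$ vanishes on $\Omega$ and has nuclear norm one and mean $a$, so $\lambda\ge a$.

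Let $u=\mathbf 1_{S^c}/\sqrt{1-a}$, $v=\mathbf 1_S/\sqrt a$ and $c=\sqrt{a(1-a)}$. Set
$$A=c(uu^\top+uv^\top+vu^\top),\qquad\Lambda=uv^\top+vu^\top.$$
The entries of $A$ are $\sqrt{a/(1-a)}$, $1$ and $0$. The matrix $\Lambda$ is supported on $\Omega$ and has operator norm one, so every feasible matrix has nuclear norm at least $\langle\Lambda,A\rangle=2c$. The matrix $A+cvv^\top$ attains this value.

By (5) and its transpose, the singular vectors of every solution lie in $\operatorname{span}(u,v)$. Every solution therefore has the form $A+xvv^\top$. Its squared nuclear norm is $3c^2+x^2+2c|x-c|$, which exceeds $4c^2$ unless $x=c$. The squared error is $c^2$. ∎

In this example, restricting the entries to $[-1,1]$ reduces the error to at most $a^2$. The constraint can thus improve the rate from $\lambda$ to $\lambda^2$, although it is not needed for consistency.

### C. A Sparse Pattern That Defeats the Nuclear Norm

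Definition 1 forces positive density. For sparse patterns, the natural variant replaces $\|P\circ F\|^2$ by the average of $F_{ij}^2$ over $\Omega$. Call the resulting property *relative stability*.

Dividing the bounds of Proposition 2 by the density characterizes this property. It holds exactly when, for each $\alpha$, every rectangle of area at least $\alpha$ eventually contains a fraction of $\Omega_k$ bounded away from zero. In particular, it implies $h(\Omega_k)\to0$.

**Proposition 11.** *For every $L>1$, there are a relatively stable sequence and rank-two sign matrices on which (4) is inconsistent, with or without the constraint $\|B\|_\infty\le L$.*

*Proof.* Fix $\rho$ with $\max(1/L,1/\sqrt2)<\rho<1$. Index rows and columns by $[2]\times\{\pm1\}^D$, so that $n=2^{D+1}$. Define
$$H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad A_{(a,x),(b,y)}=H_{ab},\qquad R_{(a,x),(b,y)}=\frac{x\cdot y}{\rho D}.$$

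Draw an entry by choosing $a,b,x$ uniformly, and then choosing the $y_\ell$ independently with mean $\rho H_{ab}x_\ell$. Let $\Omega$ be the set of entries obtained in $dn$ independent draws, where $d=\lceil D^{1/4}\rceil$. Each of the following has probability tending to one as $D\to\infty$.

1. Every rectangle's share of the draws is at least its probability minus $2/\sqrt d$. Hoeffding's inequality bounds the failure probability by $4^ne^{-8n}$.
2. There are $o(dn)$ repeated draws. Each entry has probability at most $n^{-1}((1+\rho)/2)^D$, so this follows from Markov's inequality.
3. $\sum_\Omega|A_{ij}-R_{ij}|=o(n)$. Given $a$ and $b$, a drawn value of $R$ has mean $H_{ab}$ and variance at most $1/(\rho^2D)$. The expected sum is thus at most $dn/(\rho\sqrt D)$.

Fix an outcome with all three properties. Reverse hypercontractivity [17] states that $\rho$-correlated uniform points of the cube land in two given sets, each of measure at least $\alpha$, with probability at least $\alpha^{2/(1-\rho)}$. Negating one set gives the same bound for correlation $-\rho$.

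Each side of a rectangle of area at least $\alpha$ meets one copy of the cube in measure at least $\alpha$. By items 1 and 2, the rectangle contains at least a fraction $\frac14\alpha^{2/(1-\rho)}-o(1)$ of $\Omega$. The sequence is therefore relatively stable.

Let $B$ equal $A$ on $\Omega$ and $R$ elsewhere. It is feasible for both programs. Since $\gamma(R)\le1/\rho$, item 3 gives
$$\|B\|_*\le\frac1\rho+\frac1n\sum_\Omega|A_{ij}-R_{ij}|=\frac1\rho+o(1).$$
We have $\|A\|=1$ and $\|A\|_{\rm op}=1/\sqrt2$. Any solution $\widetilde A$ of either program therefore satisfies
$$\|\widetilde A-A\|\ge\langle A,A-\widetilde A\rangle\ge1-\frac1{\sqrt2\,\rho}-o(1),$$
which stays bounded away from zero. ∎

## V. Fast Estimators

In this section, $\Omega_k$ admits stable recovery, $\operatorname{rank}A_k\le r$, and $\|A_k\|_\infty\le L$. As in [1], the estimator knows $L$ but not $r$. To *clip* a matrix is to truncate its entries to $[-L,L]$. We usually omit $k$.

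Let $\varphi(z)=z^2/2$ for $|z|\le1$ and $\varphi(z)=|z|-1/2$ otherwise. Define
$$f(B)=\mathbb E_{i,j}\,P_{ij}\,\varphi(B_{ij}-A_{ij}).$$

**Proposition 12.** *If random matrices $B_k$ satisfy $\mathbb E\|B_k\|_*=O(1)$ and $\mathbb Ef(B_k)\to0$, then $\mathbb E\|\operatorname{clip}(B_k)-A_k\|^2\to0$.*

*Proof.* Let $\Delta=B-A$, so that $\mathbb E\|\Delta\|_*\le C$ for a constant $C$. Fix $\tau\ge1$. In the balanced factorization of $\Delta$, replace every vector of squared length greater than $\tau$ by zero, and call the resulting matrix $F$. The expected fraction of entries affected is at most $2C/\tau$, and $\gamma(F)\le\tau$.

For $|z|\le\tau$ we have $z^2\le2\tau\varphi(z)$, so $\|P\circ F\|^2\le2\tau f(B)$. This tends to zero in probability. By Proposition 3, so does $\|F\|$. Since $\|F\|\le\tau$, it follows that $\mathbb E\|F\|^2\to0$.

After clipping, each affected entry has squared error at most $4L^2$. The limit superior of the expected error is thus at most $8L^2C/\tau$. Now let $\tau\to\infty$. ∎

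This also covers the constrained estimator of [1] on all stable sequences, including those of Proposition 9.

### A. Singular Value Thresholding

Fix an integer $t$ and start from $B^0=0$. Obtain $B^{q+1}$ from $P\circ A+(J-P)\circ B^q$ by replacing each singular value $\sigma$ with $(\sigma-1/t)_+$. This is Soft-Impute [19].

**Proposition 13.** *If $t\to\infty$, however slowly, then $\|\operatorname{clip}(B^t)-A\|\to0$.*

*Proof.* The iteration is the proximal gradient method, with unit step, for
$$\Psi(B)=\tfrac12\|P\circ(B-A)\|^2+\|B\|_*/t.$$
By [20, Lemma 2.3], every $Z$ satisfies
$$\Psi(B^{q+1})\le\Psi(Z)+\tfrac12\|Z-B^q\|^2-\tfrac12\|Z-B^{q+1}\|^2.$$
The choice $Z=B^q$ shows that $\Psi$ does not increase. Summing with $Z=A$ then gives $\Psi(B^t)\le(\|A\|_*+L^2/2)/t$. Since $\varphi(z)\le z^2/2$, Proposition 12 applies. ∎

### B. An Estimator That Reads Few Rows and Columns

**Proposition 14.** *For each integer $t\ge1$, there is a randomized estimator that uses $(m+n)t^{O(1)}$ entry queries and arithmetic operations, together with $t^3$ eigenvector computations in dimension $t^8$. It returns a matrix in factored form. If $t\to\infty$, however slowly, the expected squared error of the clipped output tends to zero.*

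*Proof.* We run the Frank–Wolfe method [21] on $\Phi(B,c)=f(B)+c/t$ over the set
$$\mathcal K=\{(B,c):\|B\|_*\le c\le t\},$$
with singular vectors approximated by sampling as in [22]. Start at $(0,0)$ and put $b=t^8$.

At step $q=0,\dots,t^3-1$, the gradient $G=P\circ\varphi'(B-A)$ has entries in $[-1,1]$. Write $(Gv)_i=\mathbb E_jG_{ij}v_j$. All samples below are uniform and drawn with replacement.

1. Sample $b$ rows. Choose $v$ with $\|v\|=1$ to maximize the average of $(Gv)_i^2$ over them.
2. Sample $b$ columns. Let $u_i$ be the average of $G_{ij}v_j$ over them.
3. If $\|u\|>1/t$, set $(Z,z)=(-t\,uv^\top/\|u\|,\ t)$. Otherwise set $(Z,z)=(0,0)$.
4. Move $(B,c)$ a fraction $\beta_q=2/(q+2)$ of the way to $(Z,z)$.

Step 1 reduces to a $b\times b$ Gram matrix, and $B$ is a sum of at most $t^3$ rank-one terms. This gives the stated cost.

Let $e_1$ be the distance, in the norm $\|\cdot\|$, between the matrix $(\mathbb E_iG_{ij}G_{ij'})_{j,j'}$ and its sampled version. Let $e_2=\|u-Gv\|$. Both have second moment at most $1/b$. The choice of $v$ gives $\|Gv\|^2\ge\|G\|_{\rm op}^2-2e_1$, so
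$$\|u\|\ge\|G\|_{\rm op}-\sqrt{2e_1}-e_2.$$

The minimum of $\langle G,Z\rangle+z/t$ over $\mathcal K$ is $-t(\|G\|_{\rm op}-1/t)_+$. Our choice has value at most $-t(\|u\|-1/t)_++te_2$. Its expected excess over the minimum is at most
$$t\,\mathbb E\big(\sqrt{2e_1}+2e_2\big)\le4tb^{-1/4}=4/t.$$

Once $t\ge\|A\|_*$, the point $(A,\|A\|_*)$ lies in $\mathcal K$. Put $E_q=\mathbb E\Phi(B^q,c^q)-(\|A\|_*+4)/t$. The function $f$ is convex with a $1$-Lipschitz gradient, and $\|Z-B\|\le2t$. Hence
$$E_{q+1}\le(1-\beta_q)E_q+2t^2\beta_q^2.$$
Induction gives $E_q\le8t^2/(q+2)$ for $q\ge1$. The output therefore satisfies
$$\mathbb E\big[f(B)+\|B\|_*/t\big]\le(\|A\|_*+12)/t,$$
and Proposition 12 applies. ∎

## VI. Discussion

Table I collects the criteria.

**Table I. Necessary and sufficient conditions on a sequence of patterns**

| Task | Condition | Does the condition make (4) consistent? |
|---|---|---|
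| Stable recovery, bounded rank | Lower-regularity | Yes (Proposition 6) |
| Exact entries, bounded max-norm | $\lambda\to0$ | Yes (Proposition 6) |
| Relative stability, bounded rank | Lower-regularity relative to density | No (Proposition 11) |
| Exact entries, bounded rank | $h\to0$ | No (Proposition 11) |

The dense and sparse cases differ in how they treat the tail of the spectrum. In Proposition 3, the term $F_3$ has very small mean square and cannot affect a pattern of positive density. In Proposition 11, the matrix $R$ also has vanishing mean square, but it nearly reproduces the revealed entries.

The cost in Proposition 14 is optimal up to its arbitrarily slowly growing factor. Even on the complete pattern, a rank-one matrix with independent row and column signs cannot be estimated consistently without reading an entry in almost every row and column.

The results have three limitations. The constant in Proposition 3 comes from a rapidly growing recursion. The estimator in Proposition 8 is not claimed to be efficient. The powers of $t$ in Proposition 14 are not optimized.

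## VII. Conclusions and Future Work

We proved that unmodified nuclear norm minimization is consistent on every stable sequence of patterns, and bounded its error on every finite pattern. We showed that lower-regularity characterizes stable recovery and that holes govern completion from exact entries. We also gave two fast estimators that are consistent on all stable sequences.

It remains to find a combinatorial description of the sparse patterns on which (4) succeeds at a fixed rank. Propositions 6 and 11 show that $\lambda\to0$ is sufficient and that $h\to0$ is not. The correct exponential base in Proposition 8 is also open.
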